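# Outsampling the Oracle: What Adaptive Sampling Gains by Reacting to Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oracle that knows the true instance of a pure-exploration problem can plan its measurements for that instance, and still lose to a learner who reacts to random fluctuations in the data. Simchowitz, Jamieson and Recht pointed out a loss of $\log n$ on $n$ arms, in line with the folk theorem that adaptivity removes a logarithm. We determine how large this loss can be when the oracle may also randomize and stop sequentially. For Gaussian rewards the answer is two logarithms. We construct a structured best-arm problem on which two rounds of sampling beat every oracle schedule by a factor $\log^2 n/(\log\log n)^3$, and show that no Gaussian problem with bounded means admits a factor beyond $O(\log^2 n)$. For arbitrary rewards the folk theorem fails: the largest possible factor is $\Theta(n/\log n)$.

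## 1 Introduction

In pure exploration, a learner samples from $n$ arms with unknown distributions $\nu=(\nu_1,\dots,\nu_n)$ until it can report a property $S^*(\nu)$, such as the best arm, with error probability at most $\delta$. The usual argument for sampling adaptively is that the best allocation depends on $\nu$ and must be learned. On this view, the ideal sampler is an oracle that knows $\nu$ and fixes its allocation in advance. For standard best-arm problems this view is accurate as $\delta\to0$ [9].

Simchowitz, Jamieson and Recht [17] showed that it is incomplete at moderate confidence. With $n-1$ identical suboptimal arms, some will look good by chance, and an efficient algorithm must spend extra samples on exactly those. Knowing $\nu$ does not reveal which arms they will be. The discussion following their Theorem 2 concludes that sampling in the oracle's proportions wastes a factor of $\log n$.

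We ask how far this separation can be pushed, over all structural constraints on the instance. The answer depends on the rewards.

1. **For Gaussian rewards, the largest gain is $(\log n)^{2-o(1)}$.** The second logarithm comes from a different mechanism than discarding unpromising arms. Data that cannot be distinguished from pure noise can still tell the learner which measurement to make next.
2. **For arbitrary rewards, the largest gain is $\Theta(n/\log n)$.** Uniform sampling always comes within a factor $n$ of any adaptive algorithm. In the worst case, then, knowing the instance is worth only a logarithm.

Section 2 defines the oracle. Section 3 states the results and compares them with earlier work. Section 4 builds the Gaussian example and its algorithm, Section 5 proves the lower bound for it, and Section 6 concludes. The upper bounds are proved in Appendix A, and the example with arbitrary rewards is in Appendix B.

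## 2 Preliminaries

A problem consists of a known class $\mathcal S$ of instances on $n\ge2$ arms and an answer map $S^*$. We write $\mathrm{Alt}(\nu)=\{\tilde\nu\in\mathcal S:S^*(\tilde\nu)\ne S^*(\nu)\}$ and assume that this set is nonempty. An algorithm pulls arms $a_1,a_2,\dots$, receives an independent sample on each pull, stops at a time $T$, and outputs $\widehat S$. It is *$\delta$-correct* if, on every instance in $\mathcal S$, it stops with the right answer with probability at least $1-\delta$.

Throughout, $0<\delta\le1/10$, logarithms are natural, and $\lesssim,\gtrsim,\asymp$ hide only universal constants.

**Definition 1.** An algorithm is *oblivious* if its sequence of pulls is a function of its internal randomness alone. Its stopping time and output may depend on the data. Let $T^{\rm ad}_\delta(\nu)$ be the infimum of $\mathbb E_\nu[T]$ over all $\delta$-correct algorithms, and $T^{\rm ob}_\delta(\nu)$ the infimum over the oblivious ones.

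Both infima are taken after $\nu$ is fixed. The schedule may therefore be tailored to $\nu$, although the conclusion must be valid on all of $\mathcal S$. Thus $T^{\rm ob}_\delta(\nu)$ is the cost of the best oracle, and $T^{\rm ob}_\delta(\nu)/T^{\rm ad}_\delta(\nu)$ isolates the value of reacting to noise. We consider only instances with $T^{\rm ad}_\delta(\nu)<\infty$.

A *design* is a vector $N\in\mathbb Z_{\ge0}^n$, of size $|N|=\sum_aN_a$. Its data have law $P^N_\nu=\bigotimes_a\nu_a^{\otimes N_a}$. For a prior $\pi$ on instances, $P^N_\pi$ denotes the corresponding mixture. Both of our lower bounds use the following reduction.

**Lemma 1.** *Let $\pi$ be a prior on $\mathrm{Alt}(\nu)$. If $\mathrm{TV}(P_\nu^N,P_\pi^N)\le1/2$ for every design with $|N|\le m$, then $T^{\rm ob}_\delta(\nu)\ge m/10$.*

*Proof.* Suppose an oblivious $\delta$-correct algorithm has $\mathbb E_\nu[T]<m/10$. The event $\{T\le m,\ \widehat S=S^*(\nu)\}$ has probability at least $0.8$ under $\nu$ and at most $0.1$ under the mixture. Given the internal randomness, it is determined by the data of a fixed design of size at most $m$. The two probabilities therefore differ by at most $1/2$, a contradiction. ∎

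## 3 Statements of Results

We begin with the standard change-of-measure bound, which [17] calls the oracle lower bound. Let $\mathrm{kl}$ denote binary relative entropy, so that $\mathrm{kl}(\delta,1-\delta)\asymp\log(1/\delta)$.

**Proposition 1** (Garivier and Kaufmann [9]; see [17, Proposition 1]). *Let $T^*_\delta(\nu)$ be the infimum of $\sum_a\tau_a$ over all $\tau\in\mathbb R^n_{\ge0}$ satisfying*
$$\sum_a\tau_a\,\mathrm{KL}(\nu_a,\tilde\nu_a)\ge\mathrm{kl}(\delta,1-\delta)\qquad\text{for all }\tilde\nu\in\mathrm{Alt}(\nu).\tag{1}$$
*Then $T^{\rm ad}_\delta(\nu)\ge T^*_\delta(\nu)$.*

### 3.1 Gaussian Rewards

Call a class *Gaussian* if every arm of every instance has law $\mathcal N(\mu_a,1)$ with $\mu_a\in[0,1]$. Our main result nearly squares the separation in [17].

**Theorem 1** (Adaptivity can remove two logarithms). *For every sufficiently large $n$, there are a finite Gaussian class $\mathcal S$ of $n$-armed instances with unique best arms, an instance $\nu\in\mathcal S$, and a number $m$ such that the following hold for best-arm identification at every $\delta\in[(\log n)^{-10},1/10]$.*

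*(a) A $\delta$-correct algorithm with two rounds of sampling makes at most $m$ pulls on every instance of $\mathcal S$.*

*(b) Oblivious algorithms satisfy*
$$T^{\rm ob}_\delta(\nu)\gtrsim m\cdot\frac{\log^2n}{(\log\log n)^3}.$$

The learner in (a) has a deterministic budget over the whole class, while the oracle in (b) is charged only on the one instance that it planned for. No other choice of constraint or objective can improve the exponent $2$.

**Theorem 2** (It cannot remove more). *For every Gaussian class, answer map and instance,*
$$T^{\rm ob}_\delta(\nu)\lesssim T^*_\delta(\nu)\log^2n\le T^{\rm ad}_\delta(\nu)\log^2n.$$

**Remark 1.** The oracle must be allowed to randomize, since deterministic schedules can lose polynomially for reasons unrelated to adaptivity (compare [7]). Suppose the alternatives shift any $n/2$ arms by $\pm\epsilon$. A fixed design of size $m$ has $n/2$ arms with $N_a\le2m/n$. Random signs on these arms give a likelihood ratio with second moment $\prod_a\cosh(N_a\epsilon^2)\le e^{m^2\epsilon^4/n}$, which forces $m\gtrsim\sqrt n\,\epsilon^{-2}$. At constant confidence, a few randomly chosen arms and $O(\epsilon^{-2})$ pulls suffice.

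### 3.2 Arbitrary Rewards

Without the Gaussian assumption the gain can be nearly linear, and we obtain its exact order.

**Theorem 3.** *(a) For every $\delta$ and all $n$ above a universal constant, there is a finite class of $n$-armed instances, with rewards in $[0,1]$ and unique best arms, with the following property. A $\delta$-correct best-arm algorithm makes $O(\log n)$ expected pulls on every instance, but one instance has $T^{\rm ob}_\delta(\nu)\gtrsim n$.*

*(b) For every class, answer map and instance,*
$$T^{\rm ob}_\delta(\nu)\lesssim\frac n{\log n}\,T^{\rm ad}_\delta(\nu).$$

### 3.3 Comparison with Earlier Work

The closest results exhibit one logarithm. Besides [17], these include the gains of adaptive sensing for sparse signals [6]. For linear bandits, Katz-Samuels et al. [12] bound the cost of an instance-aware design followed by maximum likelihood. They remark that they know of no setting in which adaptivity improves on that bound by more than a logarithm of the dimension. Our class differs from theirs, and our oracle may use any valid decision rule. To our knowledge, Theorem 1 is the first superlogarithmic separation from a randomized, instance-aware oracle with Gaussian rewards.

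Other comparisons with non-adaptive sampling [13, 14, 19] use designs that do not know the instance, so their gaps include the value of learning it. Fixed-budget lower bounds [8, 10] go in the opposite direction, and show how much a learner must *lose* to the static oracle. Without noise our question disappears: adaptivity saves only a constant factor in verifying a known input [1].

Several ingredients are borrowed.

- Theorem 2 is the easy direction. It extends the randomized test of Chen et al. [7] for the complement of a Euclidean ball, using precision sampling [3].
- The check arms of Section 4 resemble the width-$\sqrt k$ DNF approximations to majority of O'Donnell and Wimmer [15], which build on Talagrand [18].
- Section 5 uses the truncated second moment method of signal detection [2, 11].
- Theorem 3(a) combines pointer chasing [16] with the generalized inner product [4].
- Running a verification test alongside a general-purpose algorithm, as in Appendix A.1, follows the parallel simulation idea of [5, 7].

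## 4 The Gaussian Construction

### 4.1 High-Level Intuition

We ignore doubly logarithmic factors in this overview. Each alternative hides a secret word $s$ of length $k\approx\log^2n$. A set of *probe arms* gives noisy linear measurements of a unit vector $\phi_s$ that encodes the word. Typical pairs of words have nearly orthogonal encodings, so the probes alone cannot detect that a word is present until the signal-to-noise ratio reaches about $k$.

At a signal-to-noise ratio near one, the probes still give a bias of about $k^{-1/2}$ toward each letter of $s$. Over slightly more than $\sqrt k$ letters, these biases multiply to a polylogarithmic advantage. Since $\sqrt k\approx\log n$, we can afford a separate *check arm* for every guess of that many letters. Blind guesses succeed too rarely to be worth checking, whereas guesses informed by the probes succeed often enough.

The oracle could instead pull a few probes many times each and look for an outlier. To make this expensive, we hide the word at one of about $\log n$ sparsity scales. Uniform sampling serves the learner at all scales at once, but a search for outliers must pay for each scale separately.

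### 4.2 The Instance Class

Let $L$ be a large power of two. All asymptotic notation in Sections 4 and 5 refers to $L\to\infty$. Set
$$\ell=\log L,\qquad r=\lfloor L/\ell\rfloor,\qquad q=L^{100},$$
and let $k$ be the power of two with $10\ell\le r^2/k<20\ell$. Put $d=kq$ and $G=k\ell/10$. Then
$$k\asymp L^2/\ell^3,\qquad r/k\to0,\qquad d\le L^{102},\qquad 20G=2k\ell\le r^2/5\le L^2.\tag{2}$$

**Words and patterns.** Index the coordinates of $\mathbb R^d$ by *cells* $(i,v)\in[k]\times[q]$, and call $i$ the *position* of the cell. For a word $s\in[q]^k$, let
$$C_s=\{(i,s_i):i\in[k]\},\qquad\phi_s=k^{-1/2}\,\mathbf 1_{C_s}.$$
A *pattern* is a set of $r$ cells with distinct positions.

**Arms.** Let $U$ be an ordered set of $2^Ld^{2r+1}$ probe arms. For each *scale* $j\in[r]$, divide $U$ into $B_j=2^Ld^{2j}$ consecutive *blocks* of equal size. Add a check arm $(j,b,R)$ for every scale $j$, block $b$ at that scale, and pattern $R$. Finally, add two *leader arms*.

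Since $r\log d=O(L)$, there are at most $e^{CL}$ arms for a universal constant $C$. Given $n$, take the largest power of two $L$ with $e^{CL}\le n$, and pad with arms whose mean is always $1/2$. Then $L\asymp\log n$.

**Lemma 2.** *There are vectors $g_u\in\{\pm1\}^d$, $u\in U$, such that $\sum_{u\in b}g_ug_u^\top=|b|I$ for every block $b$, and*
$$|\langle g_u,\mathbf 1\rangle|\le L\sqrt d,\qquad|\langle g_u,g_{u'}\rangle|\le L\sqrt d\quad(u\ne u').$$

*Proof.* Divide $U$ into consecutive groups of size $d$, so that every block is a union of groups. As $d$ is a power of two, a $d\times d$ Hadamard matrix exists. Assign its rows to each group, after multiplying its columns by random signs drawn independently for that group.

The identity holds on each group, and vectors in the same group are orthogonal. Every other inner product in the statement is a sum of $d$ independent signs, and violates its bound with probability at most $2e^{-L^2/2}$. There are only $e^{O(L)}$ such inner products. ∎

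**Means.** Define
$$\epsilon_j^2=\frac{B_j}W,\qquad\zeta_j^2=\frac{B_jq^r}{WL^3},\qquad\gamma^2=\frac1{WL^3},$$
where $W$ is a multiple of $|U|$ so large that $\epsilon_j\sqrt k$, $\zeta_j$ and $\gamma$ are all at most $1/8$.

In the instance $\nu$, the leaders have means $3/4$ and $3/4-\gamma$, and all other arms have mean $1/2$. For each scale $j$, block $b$ and word $s$, the instance $\nu^{j,b,s}$ differs from $\nu$ as follows:

- each probe $u\in b$ has mean $1/2+\epsilon_j\langle g_u,\phi_s\rangle$;
- each check arm $(j,b,R)$ with $R\subset C_s$ has mean $1/2+\zeta_j$;
- the second leader has mean $3/4+\gamma$.

Let $\mathcal S$ consist of $\nu$ and all the $\nu^{j,b,s}$. The first leader is the unique best arm of $\nu$, and the second is the unique best arm of every other instance.

### 4.3 A Two-Round Algorithm

The *score* of $t$ samples with average $\hat\mu$ is $\sqrt t(\hat\mu-1/2)$. Let $\lambda=\lceil225r^2/k\rceil\asymp\ell$.

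> **Round 1.** Pull each probe $u$ exactly $\lambda W/|U|$ times, and let $Z_u$ be its score. For each scale $j$ and block $b$, compute $Y^{j,b}=|b|^{-1/2}\sum_{u\in b}Z_ug_u$. At each position, *mark* the $q/2$ cells where $Y^{j,b}$ is largest.
>
> **Round 2.** For each $(j,b)$, draw $q^r/L^9$ patterns independently and uniformly from those whose cells are all marked for $(j,b)$. For each draw $R$, pull the check arm $(j,b,R)$ exactly $\lceil L^2/\zeta_j^2\rceil$ times.
>
> **Output** the second leader if some draw has score above $L/2$, and the first leader otherwise.

**Proposition 2.** *This algorithm makes at most $(\lambda+1)W$ pulls, and errs with probability at most $2L^{-20}$ on every instance of $\mathcal S$.*

*Proof.* Round 1 makes $\lambda W$ pulls. Round 2 makes at most
$$\sum_{j=1}^rB_j\cdot\frac{q^r}{L^9}\cdot\frac{2L^2}{\zeta_j^2}=\frac{2rW}{L^4}\le W.$$
Under $\nu$, each of the $e^{O(L)}$ scores in Round 2 is standard normal. The error probability is therefore at most $e^{O(L)-L^2/8}$.

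Now consider $\nu^{j,b,s}$. By Lemma 2, $Y^{j,b}$ is Gaussian with identity covariance and mean
$$\sqrt{\lambda W\epsilon_j^2|b|/|U|}\;\phi_s=\sqrt\lambda\,\phi_s.$$
Its entries are thus independent, with mean $\eta=\sqrt{\lambda/k}$ on $C_s$ and mean zero elsewhere. Note that $15r/k\le\eta=o(1)$.

The cell $(i,s_i)$ is marked exactly when its entry exceeds the median $\xi$ of the other $q-1$ entries at position $i$. This median is symmetric about zero, and $|\xi|\le1/2$ with probability $1-o(1)$. The standard normal density exceeds $0.24$ on $[-1,1]$. Writing $\Phi$ for the normal distribution function, the cell is therefore marked with probability
$$\mathbb E\,\Phi(\eta-\xi)\ge\frac12+0.24\,\eta\,\mathbb P(|\xi|\le1/2)\ge\frac12+\frac\eta5\ge\frac12+\frac{3r}k.$$

These events are independent across positions. By Hoeffding's inequality, the number $h$ of marked cells in $C_s$ is at least $k/2+2r$, except with probability $e^{-2r^2/k}\le L^{-20}$. When $h$ is this large, a uniform marked pattern lies in $C_s$ with probability
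$$\frac{\binom hr}{\binom kr(q/2)^r}\ge q^{-r}\Big(\frac{2(h-r)}k\Big)^r\ge q^{-r}\Big(1+\frac{2r}k\Big)^r\ge q^{-r}e^{r^2/k}\ge L^{10}q^{-r}.$$
Hence some draw for $(j,b)$ lies in $C_s$, except with probability $e^{-L}$. Its score has mean at least $L$, and so exceeds $L/2$ except with probability $e^{-L^2/8}$. Adding the three failure probabilities finishes the proof. ∎

## 5 Lower Bound for Oblivious Sampling

Let $\pi$ be the prior that draws a uniform scale $j$, a uniform block $b$ at that scale, and a uniform word $s$.

**Proposition 3.** *Uniformly over designs with $|N|\le WG$, we have $\mathrm{TV}(P^N_\nu,P^N_\pi)\le1/10+o(1)$.*

Fix such a design for the rest of the section. We first show that most blocks receive little concentrated sampling. We then bound the second moment within such a block, and finally average over blocks.

### 5.1 Most Blocks Are Sampled Diffusely

At scale $j$, give probe $u$ the weight $w_u=N_u\epsilon_j^2$. Call it *light* if $w_u\le1/d$, and *medium* if $1/d<w_u\le d$. Call $(j,b)$ *good* if
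$$\sum_{u\in b}w_u\le20G\qquad\text{and}\qquad\sum_{u\in b\text{ medium}}w_u\le r/5.\tag{3}$$
Since $20G\le d$, every probe in a good block is light or medium.

**Lemma 3.** *Under $\pi$, the pair $(j,b)$ is good with probability at least $9/10$.*

*Proof.* At each scale, the first sum in (3) has average $\sum_{u\in U}N_u/W\le G$ over the blocks.

A probe is medium at scale $j$ exactly when
$$d^{-2j-1}<2^LN_u/W\le d^{-2j+1},$$
and this holds for at most one $j$. The second sum therefore has expectation at most $G/r\le r/100$, by (2). By Markov's inequality, each condition fails with probability at most $1/20$. ∎

### 5.2 Overlaps within a Good Block

For a good pair $(j,b)$, define the overlap of two words by
$$K(s,s')=\sum_{u\in b}w_u\langle g_u,\phi_s\rangle\langle g_u,\phi_{s'}\rangle.$$

**Lemma 4.** *There is a set $\mathcal W_{j,b}$ containing a $1-o(1)$ fraction of all words such that, for independent uniform $s$ and $s'$,*
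$$\mathbb E\big[\mathbf 1\{s,s'\in\mathcal W_{j,b}\}\,e^{K(s,s')}\big]\le2e^{L/10}.$$
*The $o(1)$ term depends only on $L$.*

*Proof.* Split $K=K_{\rm med}+K_{\rm light}$ according to the type of the probe.

*Medium probes.* For uniform $s$, the variable $\langle g_u,\phi_s\rangle$ has variance at most one and mean $\langle g_u,\mathbf 1\rangle/(q\sqrt k)$. By Lemma 2, its second moment is at most $1+L^2/q\le2$. Hence $\mathbb E K_{\rm med}(s,s)\le2r/5$, and the condition
$$K_{\rm med}(s,s)\le L/10\tag{4}$$
fails with probability at most $4r/L\le4/\ell$. If $s$ and $s'$ both satisfy (4), then $K_{\rm med}(s,s')\le L/10$ by Cauchy–Schwarz.

*Light probes.* Let $M=\sum_{u\in b\text{ light}}w_ug_ug_u^\top$, so that $K_{\rm light}(s,s')=\phi_s^\top M\phi_{s'}$. By (2) and (3), every entry of $M$ has absolute value at most $2k\ell\le L^2$.

The nonzero eigenvalues of $M$ are those of the Gram matrix $(\sqrt{w_uw_{u'}}\langle g_u,g_{u'}\rangle)$, indexed by the light probes in $b$. Its diagonal entries are $w_ud\le1$. Its off-diagonal part has Frobenius norm at most $L\sqrt d\sum_uw_u\le L^3\sqrt d$. Thus $\|M\|_{\rm op}\le2L^3\sqrt d$.

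Since $M^2\preceq\|M\|_{\rm op}M$, every cell $x$ satisfies
$$\sum_{x'}|M_{xx'}|\le\sqrt{d\,(M^2)_{xx}}\le\sqrt{2L^5d^{3/2}}\le L^{80}.\tag{5}$$
In particular, $D_x=\{x':|M_{xx'}|>1\}$ has at most $L^{80}$ elements. The count $|C_s\cap D_x|$ is a sum of independent indicators with total mean at most $L^{80}/q=L^{-20}$. It is therefore at least $10$ with probability at most $L^{-200}$. By a union bound over the $d\le L^{102}$ cells, the condition
$$|C_s\cap D_x|\le9\quad\text{for all }x\tag{6}$$
fails with probability at most $L^{-98}$.

Let $\mathcal W_{j,b}$ be the set of words satisfying (4) and (6). Fix $s$ in this set, and put $y_x=k^{-1}\sum_{x'\in C_s}M_{xx'}$. By (5) and the symmetry of $M$, we have $\|y\|_1\le L^{80}$. By (6) and the bound on the entries of $M$, we have $\|y\|_\infty\le1+18\ell$. Since $K_{\rm light}(s,s')=\sum_iy_{(i,s'_i)}$,
$$\mathbb E_{s'}e^{K_{\rm light}(s,s')}=\prod_{i=1}^k\Big(1+\frac1q\sum_{v=1}^q(e^{y_{(i,v)}}-1)\Big)\le\exp\Big(\frac{e^{\|y\|_\infty}\|y\|_1}q\Big)\le\exp(eL^{-2})\le2.$$
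Together with the bound on $K_{\rm med}$, this proves the lemma. ∎

### 5.3 Proving Proposition 3 and Theorem 1

*Proof of Proposition 3.* We first remove the signal from the check arms and leaders. Let $\theta_a$ be the shift in the mean of arm $a$ relative to $\nu$. Under $\pi$, a check arm at scale $j$ is shifted with probability $1/(rB_jq^r)$, and the second leader is shifted by $2\gamma$. So $\mathbb E_\pi\theta_a^2\le4/(WL^3)$ for every $a\notin U$, and
$$\mathbb E_\pi\sum_{a\notin U}N_a\theta_a^2\le4G/L^3\le1/L.$$
By Pinsker's and Jensen's inequalities, setting these shifts to zero changes $P_\pi^N$ by at most $L^{-1/2}$ in total variation.

Let $\mathcal L_{j,b,s}$ be the likelihood ratio of the modified instance with respect to $P_\nu^N$, and let $\bar{\mathcal L}$ be its average under $\pi$. The ratio $\mathcal L_{j,b,s}$ depends only on the samples from $b$, and the Gaussian moment formula gives
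$$\mathbb E_\nu[\mathcal L_{j,b,s}\mathcal L_{j,b,s'}]=e^{K(s,s')}.$$
Define
$$\Lambda_j=\frac1{B_j}\sum_{b:\,(j,b)\text{ good}}\mathbb E_s\big[\mathbf 1\{s\in\mathcal W_{j,b}\}\mathcal L_{j,b,s}\big],\qquad\Lambda=\frac1r\sum_{j=1}^r\Lambda_j\le\bar{\mathcal L}.$$
Lemmas 3 and 4 give $9/10-o(1)\le\mathbb E_\nu\Lambda\le1$. The blocks at one scale are disjoint, so the summands of $\Lambda_j$ are independent under $\nu$. By Lemma 4,
$$\mathrm{Var}_\nu(\Lambda_j)\le2e^{L/10}/B_j\le2e^{L/10}2^{-L}.$$
The last bound also holds for the average $\Lambda$, by convexity. The distance from $P^N_\nu$ to the modified mixture is therefore
$$\mathbb E_\nu(1-\bar{\mathcal L})_+\le\mathbb E_\nu(1-\Lambda)_+\le1-\mathbb E_\nu\Lambda+\sqrt{\mathrm{Var}_\nu\Lambda}\le\tfrac1{10}+o(1).\qquad∎$$

*Proof of Theorem 1.* Take $m=(\lambda+1)W\asymp W\ell$. Part (a) follows from Proposition 2, since $2L^{-20}\le(\log n)^{-10}$ for large $n$. For part (b), Proposition 3 and Lemma 1 give
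$$T^{\rm ob}_\delta(\nu)\ge\frac{WG}{10}\asymp mk\asymp m\cdot\frac{\log^2n}{(\log\log n)^3}.\qquad∎$$

## 6 Conclusion

The advantage over the oracle identified in [17] can be raised from $\log n$ to $(\log n)^{2-o(1)}$ for Gaussian rewards, and to order $n/\log n$ in general. Neither can be raised further. The Gaussian example also shows that measurements too weak to detect a signal can be decisive in choosing where to look for it.

A factor $(\log\log n)^3$ remains between our two Gaussian bounds. Our classes were built to be extremal, and their constants are very large. It would be interesting to know whether a second logarithm appears in a standard combinatorial or linear class.

## References

[1] S. Aaronson. Quantum certificate complexity. *J. Comput. Syst. Sci.*, 2008.

[2] L. Addario-Berry, N. Broutin, L. Devroye, G. Lugosi. On combinatorial testing problems. *Ann. Statist.*, 2010.

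[3] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.

[4] L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Comput. Syst. Sci.*, 1992.

[5] L. Chen, J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774.

[6] R. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*, 2014.

[7] L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*, 2017.

[8] R. Degenne. On the existence of a complexity in fixed budget bandit identification. *COLT*, 2023.

[9] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

[10] M. Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.

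[11] Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.

[12] J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. *NeurIPS*, 2020.

[13] A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.

[14] M. Naghshvar, T. Javidi. Sequentiality and adaptivity gains in active hypothesis testing. arXiv:1211.2291.

[15] R. O'Donnell, K. Wimmer. Approximation by DNF: examples and counterexamples. *ICALP*, 2007.

[16] C. Papadimitriou, M. Sipser. Communication complexity. *J. Comput. Syst. Sci.*, 1984.

[17] M. Simchowitz, K. Jamieson, B. Recht. The Simulator: understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017. arXiv:1702.05186.

[18] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 1996.

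[19] E. Tánczos, R. Castro. Adaptive sensing for estimation of structured sparse signals. arXiv:1311.7118.

## Appendix A. Upper Bound Proofs

Notation introduced in the appendices is local to each proof.

### A.1 From Tests to Oblivious Algorithms

A *one-shot test* draws a random design, collects its data, and then passes or fails.

**Lemma 5.** *Suppose a one-shot test has expected size at most $m$, passes with probability at least $3/4$ under $\nu$, and passes with probability at most $\beta\le1/5$ under every instance of $\mathrm{Alt}(\nu)$. Then*
$$T^{\rm ob}_\delta(\nu)\le4hm,\qquad h=\Big\lceil\frac{\log(2/\delta)}{\log((1-\beta)/\beta)}\Big\rceil.$$

*Proof.* Alternate pulls between two procedures, and stop when either returns an answer.

The first repeats the test independently, and returns $S^*(\nu)$ once passes outnumber failures by $h$. It can err only on $\mathrm{Alt}(\nu)$. There, the gambler's ruin formula bounds its probability of ever returning by $(\beta/(1-\beta))^h\le\delta/2$.

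The second pulls the arms cyclically and stores the samples. It feeds them to three independent copies of a $\delta$-correct algorithm, advanced in turn, and returns once two copies agree. It fails to return the right answer with probability at most $3\delta^2\le\delta/2$.

The combined algorithm is oblivious and $\delta$-correct. Under $\nu$, the count of passes minus failures has drift at least $1/2$, so the first procedure needs at most $2h$ tests in expectation. By Wald's identity, it makes at most $2hm$ expected pulls. Alternation doubles this. ∎

### A.2 Proof of Theorem 2

Let $\mu$ be the mean vector of $\nu$, let $\tau$ satisfy (1), and put $w_a=2\tau_a/\mathrm{kl}(\delta,1-\delta)$. Every alternative has mean shifts $\theta_a$ with $|\theta_a|\le1$ and $\sum_aw_a\theta_a^2\ge4$.

Draw independent uniform variables $\xi_a\in[0,1]$, and set
$$z=\sqrt{2\log(8n)},\qquad t_a=\frac{w_a}{\max\{\xi_a,1/n\}},\qquad N_a=\lceil4z^2t_a\rceil\,\mathbf 1\{t_a\ge1\}.$$
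Since $\mathbb Et_a=w_a(1+\log n)$, this design has expected size $O(\log^2n\sum_aw_a)$. The test passes if $\sqrt{N_a}|\hat\mu_a-\mu_a|\le z$ for every sampled arm. Under $\nu$, it fails with probability at most $2ne^{-z^2/2}=1/4$.

Fix an alternative and let $x_a=w_a\theta_a^2$. The arms with $x_a\ge1/n$ contribute at least $3$ to $\sum_ax_a$. So with probability at least $1-e^{-3}$, one of them has $\xi_a\le x_a$. For that arm $t_a\theta_a^2\ge1$, and hence $t_a\ge1$ and $\sqrt{N_a}|\theta_a|\ge2z$. The test therefore passes with probability at most $e^{-3}+e^{-z^2/2}<1/5$.

Lemma 5 gives
$$T^{\rm ob}_\delta(\nu)\lesssim\log(1/\delta)\log^2n\sum_aw_a\lesssim\log^2n\sum_a\tau_a.$$
Taking the infimum over $\tau$ and applying Proposition 1 completes the proof. ∎

### A.3 Proof of Theorem 3(b)

The idea is to give each arm a random capacity and try many runs of the adaptive algorithm. A few runs will fit within the capacities, and importance weighting corrects for their selection.

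**Runs.** Take a $\delta$-correct algorithm with $m=10\,\mathbb E_\nu[T]<\infty$. A *run* executes it for at most $m$ pulls, and *accepts* if it stops with output $S^*(\nu)$. A run accepts with probability at least $0.8$ under $\nu$, and at most $\delta$ under each alternative.

Let $N_a$ count the pulls of arm $a$ in a run. Call $a$ *popular* if $\mathbb E_\nu N_a>m/\sqrt n$, and *rare* otherwise. There are at most $\sqrt n$ popular arms. For two independent runs and any $t>0$, Markov's inequality gives
$$\mathbb P_\nu(N_a>t\text{ and }N'_a>t\text{ for some rare }a)\le\sum_{a\text{ rare}}\frac{(\mathbb E_\nu N_a)^2}{t^2}\le\frac{m^2}{t^2\sqrt n}.\tag{7}$$

**The test.** Set $K=\lceil n^{1/10}\rceil$ and $u=20m/\log n$. Give each rare arm a capacity $c_a=u(1+\xi_a)$, where the $\xi_a$ are independent standard exponentials. Collect $\lfloor Km\rfloor$ samples from each popular arm and $\lfloor c_a+u\rfloor$ from each rare arm. The expected size is at most
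$$\sqrt n\,Km+3un\lesssim mn/\log n.$$

Execute $K$ runs in succession, always supplying unused samples. Abandon a run if its next pull would take its own count for a rare arm $a$ above $c_a$. A run that is not abandoned *fits*. Define
$$w(N)=\exp\Big(\sum_{a\text{ rare}}(N_a/u-1)_+\Big)\le e^{m/u}=n^{1/20},$$
$$Z=\frac1K\sum_{i=1}^Kw(N^{(i)})\,\mathbf 1\{\text{run }i\text{ fits and accepts}\}.$$
The test passes if the stored samples suffice and $Z\ge1/2$.

**Analysis.** Couple the test with an ideal experiment that has unlimited samples and completes the abandoned runs on the side. The two values of $Z$ agree whenever the stored samples suffice. In the ideal experiment, the runs are i.i.d. and independent of the capacities, and a run with counts $N$ fits with probability exactly $1/w(N)$. Hence $\mathbb EZ$ is the acceptance probability of one run. By Markov's inequality, the test passes with probability at most $2\delta$ under every alternative.

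Under $\nu$, we have $\mathbb EZ\ge0.8$, and each summand has second moment at most $n^{1/20}$. Given two runs, their summands are independent unless both pull some rare arm more than $u$ times. In that case, their product has conditional mean at most $n^{1/20}$. By (7),
$$\mathrm{Var}_\nu Z\le n^{1/20}\Big(\frac1K+\frac{m^2}{u^2\sqrt n}\Big)=o(1).$$

The samples of a popular arm always suffice. Those of a rare arm suffice if at most one run has $N_a>u/K$, because the total demand is then at most $c_a+u$. By (7) and a union bound over pairs of runs, the probability of any shortage is at most
$$\frac{K^4m^2}{u^2\sqrt n}=O(n^{-1/10}\log^2n).$$

The test thus passes under $\nu$ with probability at least $3/4$, once $n$ exceeds a universal constant. For smaller $n$, collect $\lfloor m\rfloor$ samples from every arm and pass if a single run accepts. In either case, Lemma 5 applies with $\beta=2\delta$ and $h\le3$. ∎

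## Appendix B. Proof of Theorem 3(a)

Each observation will carry a random pointer to another arm, together with a label. The alternatives constrain the labels along every long chain of pointers. A learner can follow such a chain, but a design fixed in advance is unlikely to contain one.

### B.1 The Instance Class

Let $m=n-2$, $h=\lceil\log_2m\rceil+4$, $Q=16m^2$ and $\gamma=1/(16m)$. Choose a prime $p\ge2/\delta$, and let $D$ be a large integer to be fixed later.

There are $m$ ordinary arms. Their observations are pairs $(v,y)\in[m]\times\mathbb F_p^D$, consisting of a *pointer* and a *label*, which we encode injectively as rewards in $[0,1/2]$. There are also two Bernoulli leaders. In $\nu$, the ordinary observations are uniform, and the leaders have means $3/4$ and $3/4-\gamma$.

A *table* $x$ assigns a vector $x_e\in\mathbb F_p^D$ to each triple $e=(a,v,i)\in[m]\times[m]\times[Q]$. A *chain* is a sequence of $h$ triples $e_t=(a_t,v_t,i_t)$ in which the $a_t$ are distinct and $v_t=a_{t+1}$ for $t<h$. Define
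$$\Gamma(y_1,\dots,y_h)=\sum_{c=1}^D\prod_{t=1}^hy_t(c).$$
A table is *valid* if $\Gamma(x_{e_1},\dots,x_{e_h})=0$ for every chain. The zero table is one example.

Each valid table gives an alternative. In it, an ordinary arm $a$ draws $(v,i)$ uniformly and reports $(v,x_{a,v,i})$, and the second leader has mean $3/4+\gamma$. The class consists of $\nu$ and these alternatives. The first leader is best in $\nu$, and the second is best in every alternative.

### B.2 The Adaptive Algorithm

Start at arm $1$. Pull the current arm until it points to an unvisited arm, keep that observation, and move to the new arm. After keeping $h$ labels, output the second leader if $\Gamma$ vanishes on them, and the first leader otherwise.

For large $n$, the expected number of pulls is at most $h/(1-h/m)\le2h$ on every instance. The algorithm never errs on an alternative. Under $\nu$, the kept labels are independent and uniform. The value of $\Gamma$ is then uniform, conditionally on the first $h-1$ labels, unless their coordinatewise product is zero. The probability of that event tends to zero as $D\to\infty$. Since $1/p\le\delta/2$, the algorithm is $\delta$-correct for large $D$.

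### B.3 The Lower Bound

Let $\pi$ be the prior induced by a uniformly random valid table.

**Lemma 6.** *Let $F$ be a set of triples containing no chain. For a uniformly random valid table, the total variation distance between $x_F=(x_e)_{e\in F}$ and the uniform law tends to zero as $D\to\infty$.*

*Proof.* Introduce a variable $z_e$ for each triple, and let $V$ be the $\mathbb F_p$-span of the monomials $z_{e_1}\cdots z_{e_h}$ over all chains. This finite space does not depend on $D$. Write $x(c)=(x_e(c))_e$ and $\omega=e^{2\pi\sqrt{-1}/p}$. A table is valid exactly when the linear map $f\mapsto\sum_cf(x(c))$ vanishes on $V$. Therefore
$$|V|\cdot\mathbf 1\{x\text{ is valid}\}=\sum_{f\in V}\prod_{c=1}^D\omega^{f(x(c))}.$$

Now let $x$ be uniform over all tables, and let $z$ be a uniform assignment to the variables. Put $\rho(x_F)=|V|\,\mathbb P(x\text{ is valid}\mid x_F)$ and $\psi_f(z_F)=\mathbb E[\omega^{f(z)}\mid z_F]$. Independence across $c$ gives
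$$\rho(x_F)=1+\sum_{f\ne0}\prod_{c=1}^D\psi_f(x_F(c)),\qquad\text{so}\qquad\mathbb E|\rho-1|\le\sum_{f\ne0}\big(\mathbb E|\psi_f|\big)^D.$$

A nonzero $f\in V$ is multilinear, so $f(z^*)\ne0$ at some point $z^*$. Each of its monomials contains a variable outside $F$, so $f$ vanishes when those variables are set to zero. Thus $f$ is not constant given $z_F=z_F^*$, and $|\psi_f(z_F^*)|<1$. As $|\psi_f|\le1$ everywhere, we get $\mathbb E|\psi_f|<1$.

It follows that $\rho\to1$ in $L^1$. The density of $x_F$ conditional on validity is $\rho/\mathbb E\rho$, which proves the lemma. ∎

Fix a design with $|N|\le m/2$. Under an alternative, each pull of an ordinary arm selects a triple, independently of the table. Under $\nu$, attach an unused uniform index $i$ to each such pull, so that the selected triples have the same law.

Some triple is selected twice with probability at most $m^2/Q=1/16$. A given sequence of $h$ distinct pulls forms a chain with probability at most $m^{-(h-1)}$. So the selected triples contain a chain with probability at most
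$$|N|^hm^{-(h-1)}\le m2^{-h}\le1/16.$$

Condition on selected triples for which neither event occurs. The labels are then independent and uniform under $\nu$. There are only finitely many possible sets $F$, so by Lemma 6 we can fix $D$ large enough that, under the mixture, the labels are always within $1/16$ of that law. Finally, the leaders contribute at most $2\gamma|N|\le1/16$ to the total variation distance.

Altogether $\mathrm{TV}(P_\nu^N,P_\pi^N)\le1/4$, and Lemma 1 gives $T^{\rm ob}_\delta(\nu)\ge m/20$. ∎
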